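\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\hL}{\widehat L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CH}{\operatorname{CH}}

\title{Outlier Detection in Networks with Missing Links:\\ the Sharp Threshold, without a Degree Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially observed network may contain nodes that depart from the low-rank structure followed by the others. Gaucher, Klopp and Robin proved that these outliers can be identified exactly when their expected degree is a large multiple of that of the inliers. We show that no gap between degrees is needed. Our polynomial-time procedure compares the neighbourhood of each node, viewed as a measure on the latent space, with the neighbourhoods that inliers can produce. Its non-asymptotic guarantee contains the earlier one, allows a constant fraction of hubs of any degree, and covers outliers of ordinary or low degree. For bounded rank we obtain the threshold for exact detection, constant included, both for general low-rank networks of logarithmic degree and for sparse block models of any larger degree. The threshold is a weighted Chernoff--Hellinger divergence, and it is reached without knowing the connection probabilities or the sampling probabilities. Below it, detection fails even if all of these are known up to a relabelling of the nodes.
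\end{abstract}

\section{Introduction}

Block models, and more generally low-rank models, give a good account of how most nodes of a network connect. A few nodes often escape this description. Some are hubs, like the accounts that send spam on a social platform. Others have an ordinary number of links, but place them in an unusual way, for instance across several communities. Finding such nodes is harder when only some of the pairs have been examined.

Gaucher, Klopp and Robin \cite{GKR} formalised this problem. Among $n$ nodes, the inliers connect according to a low-rank matrix, $s$ outliers connect with arbitrary probabilities, and pairs are observed with unknown, unequal probabilities. Let $d\ge\log n$ bound the expected number of observed links from an inlier to the other inliers. Theorem 3 of \cite{GKR} states that a convex program returns exactly the outliers under two main conditions. Every outlier must have at least $152\,d$ expected observed links to inliers, and the outliers together must send at most $d$ expected observed links to any node. The theorem therefore concerns hubs only, and the stronger the hubs, the fewer are allowed. The simulations in \cite{GKR} suggest that detection remains possible at equal degrees. In this paper we determine how far it can go.

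Our question lies between robust network analysis and exact recovery. In the first area, communities can be recovered despite arbitrary nodes \cite{CL,LM,DHLSS}, but these results do not say which nodes are the outliers. The subgraph search of \cite{MKN} proposes a set of outliers, and its guarantee concerns parameter estimation. In matrix completion, corrupted columns can be identified when there is no noise \cite{CXCS}, while \cite{KLT} bounds the estimation error under noise. Anomalous dense subgraphs of inhomogeneous graphs are studied in \cite{BS,BCHV}; there the signal comes from the links among the anomalous nodes. We know of no exact detection guarantee for the model of \cite{GKR} that goes beyond their theorem.

In the second area, Abbe and Sandon \cite{AS} showed that the Chernoff--Hellinger divergence governs the exact recovery of communities of linear size. Hajek, Wu and Xu \cite{HWX} treated one small community in a homogeneous background, with known distributions. These are the closest precedents for our threshold. Their likelihood ratio tests are not available here. Each outlier may have its own profile, which is seen once and cannot be learned, and the inlier profiles may form an unknown continuum. We rely instead on Hoeffding's universal test \cite{Hoe}, smoothed in a weak metric as proposed by Zeitouni and Gutman \cite{ZG}; see \cite{LNV} for universal tests of outlying sequences. In our case the metric space itself has to be estimated from the contaminated graph. We also borrow leave-one-out refinement from \cite{GMZZ}, and the idea of discarding points with few close neighbours from \cite{KN}.

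Our results are as follows. Theorem \ref{thm:main} is a non-asymptotic guarantee for any rank. For hubs, it lowers the required degree from $152\,d$ to $(1+20\delta)d+13\sqrt{d\log n}$, where $\delta$ is typically of order $s/n$, and it tolerates a constant fraction of hubs of any strength. It also detects outliers through the location of their neighbours, whatever their degree. Theorems \ref{thm:sharp} and \ref{thm:lower} show that, for bounded rank, the same procedure attains the information-theoretic threshold with the exact constant. As a by-product, the estimation bound of \cite{GKR} loses its dependence on the strength of the outliers.

\subsection{Example: a node between two communities}\label{sec:example}

Take two communities of equal size, and observe each pair with probability $p\gg\log n/n$. Links appear with probability $\mathsf a\log n/(np)$ inside communities and $\mathsf b\log n/(np)$ across, where $\mathsf a\neq\mathsf b$ are positive constants. Add one node that links to everybody with the average of these two probabilities. Its expected degree is asymptotically that of an inlier, so the theorem of \cite{GKR} never applies. Corollary \ref{cor:sbm} shows that this node can be found with high probability if
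\[
\frac{\mathsf a+\mathsf b}{2}\,\log\frac{\mathsf a+\mathsf b}{2\sqrt{\mathsf{ab}}}>1,
\]
and cannot be found if the left-hand side is below $1$. This condition is strictly weaker than $\frac{\mathsf a+\mathsf b}{2}-\sqrt{\mathsf{ab}}>1$, the condition for recovering the two communities exactly \cite{ABH}.

\subsection{Organisation of the paper}

Section \ref{sec:model} sets out the model and Section \ref{sec:algo} the procedure. Section \ref{sec:theory} states the detection guarantees, the lower bounds and the estimation bounds. Proofs are in Appendix \ref{sec:proofs}.

\subsection{Notations}

\begin{itemize}
\item $X_j$ is the $j$-th column of a matrix $X$, and $\odot$ is the entry-wise product. The subscript $|S$ sets to zero the entries outside $S$. The entry-wise $\ell_1$, entry-wise maximum, Frobenius, nuclear and operator norms are $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$. The letters $C,C_0,C_1,\dots$ denote sufficiently large absolute constants.
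\item For non-negative vectors, the Poisson relative entropy and its balls are
\[
D(x\|a)=\sum_i\Big(x_i\log\frac{x_i}{a_i}-x_i+a_i\Big),\qquad \cB(a,t)=\{x\ge0: D(x\|a)\le t\}.
\]
A term with $x_i=0$ equals $a_i$, and a term with $x_i>0=a_i$ is infinite.
\item For $m,t\ge0$, let $\psi(m,t)=\inf_{q>0}\{m(e^q-1)+t\}/q$. This function is non-decreasing in each argument and homogeneous of degree one. It satisfies
\begin{equation}\label{eq:psi}
m\le\psi(m,t)\le\min\{2m+t,\ m+\sqrt{2mt}+t/3\}.
\end{equation}
\end{itemize}

\section{General model}\label{sec:model}

We work in the model of \cite{GKR}. The set $[n]$, $n\ge3$, is split into inliers $\cI$ and outliers $\cO$, with $s=|\cO|\ge1$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(\Theta_{ij})$, $i<j$, are independent.

\paragraph{Probability of connection between inliers}
On $\cI\times\cI$, the symmetric matrix $\Theta$ coincides with a symmetric matrix $L^*\in[0,\rho]^{n\times n}$ of rank at most $k$, where $k\ge 1$ and $\rho\le1/2$. The rows and columns of $L^*$ indexed by $\cO$ are zero. We call $L^*_i$ the \emph{profile} of the inlier $i$, and we compare profiles through
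\[
\dist(v,v')=\|v-v'\|_1/(\rho n).
\]

\paragraph{Probability of connection of outlier nodes}
The remaining entries of $\Theta$ have no structure. Different outliers may behave differently.

\paragraph{Missing data pattern}
The symmetric mask $\Omega$ has independent entries $\Omega_{ij}\sim\mathrm{Bernoulli}(\Pi_{ij})$, $i<j$, and is independent of $A$. The matrix $\Pi$ is unknown, and $\Omega_{ii}=\Pi_{ii}=0$. We observe $\Omega$ and $Y=\Omega\odot A$. Put $P=\Pi\odot\Theta$ and
\[
a_j=(P_j)_{|\cI},\qquad d_j=\|a_j\|_1,\qquad b_j(v)=(\Pi_j\odot v)_{|\cI}.
\]
Thus $a_j$ is the expected observed neighbourhood of $j$ among inliers. It would equal $b_j(v)$ if $j$ were an inlier with profile $v$.

\paragraph{Identifiability of the model}
An outlier has to be told apart from a set $\cK$ of legitimate profiles. We treat two choices together:
\[
\cK_{\rm box}=[0,\rho]^n,\qquad \cK_{\rm col}=\{L^*_i:i\in\cI\}.
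\]
The first requires nothing more of $L^*$. The second exposes more outliers, including nodes of mixed membership, and requires that no inlier profile be isolated (Assumption \ref{ass:twin}).

A profile can be far from $\cK$ entry by entry and still be invisible (Remark \ref{rem:invisible}), so we measure differences in a weak norm. Let $\cF$ be the set of functions $F:\R^n\to[-1,1]$ that are $1$-Lipschitz for $\dist$. For an $n\times n$ matrix $L$, define the seminorm
\[
\|x\|_L=\sup_{F\in\cF}\sum_i x_iF(L_i).
\]
This is the bounded Lipschitz norm of the measure that puts mass $x_i$ at the point $L_i$. Taking $F\equiv1$ compares degrees. Other functions compare where the neighbours lie.

Finally, fix numbers $K$ and $\omega$ such that $\cI$ can be partitioned into at most $K$ \emph{cells}, with profiles in the same cell at distance at most $\omega$. The profiles lie in the unit ball of a normed space of dimension at most $k$. By the volume bound, any $\omega\in(0,1]$ is allowed with $K=(5/\omega)^k$. In a model with $k$ blocks, $\omega=0$ and $K=k$ are allowed. The procedure does not use the partition itself.

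\section{Estimation procedure}\label{sec:algo}

The procedure uses $\rho$ and the bounds $d,\delta,r,\alpha$ of Section \ref{sec:ass}. It has tuning parameters $\varepsilon,\eta>0$ and $u\in(0,\log n]$. For $m\ge1$, write
\[
t_m=\big(\sqrt{\log m+u}+\sqrt{2K}\big)^2 .
\]

To \emph{peel} a set of nodes, consider the graph that $Y$ induces on it. Delete a node of largest degree, breaking ties by index, and repeat as long as the largest degree exceeds $10d$; if it does not exceed $10d$ at the start, delete nothing. Let $W_j$ be the result of peeling $[n]\setminus\{j\}$, and $W_0$ the result of peeling $[n]$.

For $W\subset[n]$ and $\lambda=C_0\sqrt d$, let $\hL_W$ minimise
\begin{equation}\label{eq:ls}
\tfrac12\big\|(\Omega\odot(A-L))_{|W\times W}\big\|_F^2+\lambda\|L\|_*
\end{equation}
over the symmetric $L\in[0,\rho]^{n\times n}$ that vanish outside $W\times W$.

\medskip\noindent\textbf{Algorithm 1.} For each node $j$, do the following.
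\begin{enumerate}
\item Without using the pairs that contain $j$, compute $W_j$ and a \emph{pilot} $\hL^{(j)}\in[0,\rho]^{n\times n}$. By default $\hL^{(j)}=\hL_{W_j}$.
\item If $\cK=\cK_{\rm box}$, set $\widehat\cK_j=[0,\rho]^n$. If $\cK=\cK_{\rm col}$, let $\widehat\cK_j$ consist of the columns of $\hL^{(j)}$ that are within distance $2r+8\varepsilon/\alpha$ of at least $\alpha n/2$ columns of $\hL^{(j)}$, counted with multiplicity.
\item Compute
\[
T_j=\inf\Big\{\|(Y_j)_{|W_j}-y\|_{\hL^{(j)}}:\ v\in\widehat\cK_j,\ y\in\cB\big((\Omega_j\odot v)_{|W_j},t_n\big)\Big\}.
\]
\item Put $j$ in $\widehat\cO$ if $T_j>\eta$, or if $\|(Y_j)_{|W_j}\|_1>(1+20\delta)d+4\sqrt{d\log n}$.
\end{enumerate}

The ball in Step 3 describes the neighbourhoods that one may expect to see among $n$ nodes of profile $v$. A node is reported when its neighbourhood is far from all such balls.

The running time is polynomial in $n$, uniformly in $k$. Indeed, by the Lipschitz extension theorem, $\|x\|_L$ is the value of a linear program in the $n$ variables $F(L_i)$. Since $D$ is jointly convex, $T_j$ is obtained from one convex program for $\cK_{\rm box}$, and from at most $n$ for $\cK_{\rm col}$. We treat these programs and \eqref{eq:ls} as solved exactly. Errors of $1/n$ in their values only affect constants.

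We say that the pilots have \emph{accuracy} $\varepsilon$ if $\varepsilon\ge s/n$ and, with probability at least $1-C/n$,
\begin{equation}\label{eq:acc}
\|\hL^{(j)}-L^*\|_1\le\varepsilon\rho n^2\quad\text{for all }j\in[n].
\end{equation}

\section{Theoretical analysis of the estimator}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

The first assumption is taken from \cite{GKR}.

\begin{ass}\label{ass:sampling}
There are $0<\mu\le\nu\le1$ such that $\Pi_{ij}\ge\mu$ for distinct inliers $i,j$, and $\sum_{i\in\cI}\Pi_{ij}\le\nu n$ for $j\in\cI$. Moreover $d:=\nu\rho n\ge\log n$.
\end{ass}

The second says that the outliers do not concentrate their links on any one node. It does not limit their degrees.

\begin{ass}\label{ass:spread}
For some $\delta\le1/20$ and every $i\in[n]$, $\ \sum_{o\in\cO}P_{io}/(d\vee d_o)\le\delta$.
\end{ass}

We denote by $M$ any number such that
\[
M\ge\nu/\mu,\qquad \Pi_{ij}\le M\nu,\qquad P_{io}\le M(d\vee d_o)/n\qquad(i,j\in[n],\ o\in\cO).
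\]
Such a number always exists. If $s\le n/(20M)$, Assumption \ref{ass:spread} holds with $\delta=Ms/n$.

The last assumption is made only when $\cK=\cK_{\rm col}$.

\begin{ass}\label{ass:twin}
For some $r\ge0$ and $\alpha\in(0,1]$, every inlier profile is within distance $r$ of the profiles of at least $\alpha n$ inliers.
\end{ass}

In a block model it holds with $r=0$. Suppose instead that $L^*_{ij}=\rho f(x_i,x_j)$, with $f$ a fixed continuous kernel of finite rank and the $x_i$ drawn independently from a fixed law on a compact metric space. Covering the support by small balls shows that, for each $r>0$, the assumption holds almost surely for large $n$ with a constant $\alpha>0$.

\subsection{Outlier detection}

Proposition \ref{prp:pilot} below shows that the default pilots have accuracy
\begin{equation}\label{eq:eps}
\varepsilon=C\big(M\sqrt{k/d}+\sqrt{Ms/n}\big).
\end{equation}
Set $\varepsilon'=\varepsilon$ for $\cK_{\rm box}$ and $\varepsilon'=r+\varepsilon/\alpha$ for $\cK_{\rm col}$. Define the error terms
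\[
\tau=K+\log n,\qquad \beta=(\delta+M\varepsilon')d+\sqrt{M\rho d\tau}+\rho\tau,\qquad \eta_0=\psi(\beta,\tau)+\omega(Md+\tau).
\]
The separation of an outlier $j$ is the distance between the neighbourhoods it may produce and those that inliers may produce:
\[
G_j=\inf\big\{\|x-y\|_{L^*}:\ x\in\cB(a_j,t_s),\ v\in\cK,\ y\in\cB(b_j(v),t_n)\big\}.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:sampling} and \ref{ass:spread} hold, and Assumption \ref{ass:twin} if $\cK=\cK_{\rm col}$. Run Algorithm 1 with pilots of accuracy $\varepsilon$ and with $\eta\ge C_1\eta_0$. With probability at least $1-2e^{-u}-C/n$, the set $\widehat\cO$ contains no inlier, and it contains every outlier $j$ such that
\[
\text{(a)}\quad d_j\ge(1+20\delta)d+13\sqrt{d\log n}\qquad\text{or}\qquad\text{(b)}\quad G_j>2\eta .
\]
\end{thm}

Condition (a) holds whenever $d_j\ge15d$. Assumption 3 of \cite{GKR} gives $\sum_{o\in\cO}P_{io}\le d$ for every $i$, and their Assumption 4 gives $d_o>152\,d$ for every outlier. Together these imply Assumption \ref{ass:spread} with $\delta=1/152$. Taking $\cK=\cK_{\rm box}$, $u=\log n$ and $\eta=\infty$, we obtain the following.

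\begin{cor}
Under the assumptions of \cite[Theorem 3]{GKR}, $\widehat\cO=\cO$ with probability at least $1-C/n$.
\end{cor}

The probability in \cite{GKR} is $1-Cs/n$. For a further comparison, take uniform sampling and hubs that link to every node with probability $\gamma$. Then \cite{GKR} needs $s\le\rho n/\gamma$, whereas Assumption \ref{ass:spread} holds for $s\le n/21$ and any $\gamma$.

Condition (b) involves no comparison of degrees. By Lemma \ref{lem:balls}(i), one of (a) and (b) holds as soon as
\[
\inf_{v\in\cK}\|a_j-b_j(v)\|_{L^*}>2\eta+C\big(\sqrt{Md\tau}+\tau\big).
\]
With $\cK_{\rm box}$, this covers a node of low degree that exceeds $\rho$ on one region of the latent space. No incoherence or eigenvalue condition is imposed on $L^*$.

We now extract the exact constant. For non-negative vectors $a,b$ and $t\in[0,1]$, let
\[
D_t(a,b)=\sum_i\big(ta_i+(1-t)b_i-a_i^tb_i^{1-t}\big),\qquad
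\CH(a,b)=\sup_{0<t<1}\frac{D_t(a,b)}{t\log s+(1-t)\log n}.
\]
This is the divergence of \cite{AS}, weighted by the sizes of the two populations. To handle arbitrary outliers we keep only the part of it that Lipschitz functions can see. Put $\ell=\sqrt{\log n/d}\le1$. For $\Lambda\ge1$, call $h\in\R^n$ \emph{$\Lambda$-admissible} if there is $F\in\cF$ with $h_i=\Lambda\ell F(L^*_i)$ for all $i\in\cI$. For $a,b$ supported on $\cI$, define
\[
\phi_h(t)=\sum_ia_i\frac{1-e^{-(1-t)h_i}}{1-t}-\sum_ib_i\frac{e^{th_i}-1}{t},\qquad N(t)=\frac{\log s}{1-t}+\frac{\log n}{t},
\]
\[
J_\Lambda(a,b)=\sup\big\{\phi_h(t)/N(t):\ 0<t<1,\ h\text{ is $\Lambda$-admissible}\big\}.
\]
Maximising over each $h_i$ gives $t(1-t)\phi_h(t)\le D_t(a,b)$, with equality at $h=\log(a/b)$. Hence
\begin{equation}\label{eq:JCH}
J_\Lambda(a,b)\le\CH(a,b),\quad\text{with equality if $\log(a/b)$ is $\Lambda$-admissible.}
\end{equation}
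Taking $t=1/2$ and using $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}\label{eq:Jlow}
4J_\Lambda(a,b)\ge\frac{\|a-b\|_{L^*}}{\sqrt{d\log n}}-\frac{\|a\|_1+\|b\|_1}{2d}.
\end{equation}

Let $n\to\infty$ with $\rho\to0$ and with $k$ and $M$ fixed. We take $\delta=Ms/n$, $u=\sqrt{\log n}$ and $\eta=C_1\eta_0$, and consider two regimes.
\begin{itemize}
\item[(L)] \emph{Low rank, logarithmic degree.} Here $d=O(\log n)$ and $s=o(n)$. If $\cK=\cK_{\rm col}$, Assumption \ref{ass:twin} holds with $r\to0$ and $\alpha^2\gg1/d+s/n$. We use the default pilots, $\omega=(\log n)^{-1/(2k)}$ and $K=5^k\sqrt{\log n}$.
\item[(B)] \emph{Blocks, any degree.} For a fixed $c\in(0,1]$, the inliers form $k$ blocks of size at least $cn$. Profiles are equal within a block, and at distance at least $c$ between blocks. Moreover $s=o(\ell n)$. We use the pilots of Proposition \ref{prp:block}, $\omega=r=0$, $K=k$ and $\alpha=c$.
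\end{itemize}
For tuning, $s$ may be replaced by any upper bound that obeys the same growth conditions.

\begin{thm}\label{thm:sharp}
Fix $\Lambda\ge1$ and $\kappa>0$. Under Assumption \ref{ass:sampling}, in regime (L) or (B), suppose that every outlier $j$ with $d_j<15d$ satisfies
\[
\inf_{v\in\cK}J_\Lambda\big(a_j,b_j(v)\big)\ge1+\kappa .
\]
Then $\Prob(\widehat\cO=\cO)\to1$.
\end{thm}

The algorithm depends on neither $\Lambda$ nor $\kappa$.

\subsection{Lower bounds for outlier detection}

The next result holds instance by instance, and for procedures of unlimited running time.

\begin{thm}\label{thm:lower}
Fix $\Lambda\ge1$ and $\kappa>0$. Let $\rho\to0$, $d=\nu\rho n\ge\log n$ and $s=o(n)$. Let $U\subset\cI$ have size $n^{1-o(1)}$, and let $\pi,v,\theta\in(0,1]^n$ satisfy $\max_i\pi_i=O(\nu)$, $\max_iv_i=O(\rho)$ and $\max_i|\log(\theta_i/v_i)|\le\Lambda\ell$. Suppose that, uniformly in $j\in U\cup\cO$ and $i\ne j$,
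\[
\Pi_{ij}=\pi_i,\qquad \Theta_{ij}=(1+o(\ell^2))\,v_i\ \text{ if }j\in U,\qquad \Theta_{ij}=(1+o(\ell^2))\,\theta_i\ \text{ if }j\in\cO,
\]
and that
\[
\kappa\le\CH\big((\pi\odot\theta)_{|\cI},(\pi\odot v)_{|\cI}\big)\le1-\kappa .
\]
Relabel the nodes by a hidden uniform permutation. Then every procedure, even one that knows all the parameters before relabelling, returns the set of outliers with probability tending to $0$.
\end{thm}

By \eqref{eq:JCH}, Theorems \ref{thm:sharp} and \ref{thm:lower} involve the same quantity when $\log(\theta/v)$ is admissible. For example, take uniform sampling, $L^*\equiv\rho$ on $\cI\times\cI$, and a constant $\theta>\rho$. The infimum in Theorem \ref{thm:sharp} is then attained at $v\equiv\rho$ for both choices of $\cK$, and equals $\CH$. So the constant $1$ cannot be lowered for either choice, in either regime.

In block models the threshold is explicit. Write $\bar x$ for the vector of the sums of $x$ over the cells, which in regime (B) are the blocks.

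\begin{cor}\label{cor:sbm}
Under Assumption \ref{ass:sampling}, consider regime (B) with $\cK=\cK_{\rm col}$. Suppose that all entries of $\bar a_j$ and $\bar b_j(v)$ are at least $cd$, for $j\in\cO$ and $v\in\cK$. Fix $\kappa>0$.
\begin{itemize}
\item[(i)] If $\CH(\bar a_j,\bar b_j(v))\ge1+\kappa$ for all $j\in\cO$ and $v\in\cK$, then $\Prob(\widehat\cO=\cO)\to1$.
\item[(ii)] Let $\Pi_{ij}=\nu$ for $i\ne j$, and let the outliers share a block-constant profile $\theta$. Suppose that $\CH(\bar a_j,\bar b_j(v))\in[\kappa,1-\kappa]$ for the profile $v$ of some block $U$, and that two outliers are linked with the probability that $\theta$ assigns to $U$. Then the conclusion of Theorem \ref{thm:lower} holds.
\end{itemize}
\end{cor}

For $s=1$, concavity of $t\mapsto D_t$ gives $\CH(a,b)=D(a\|b)/\log n$. This yields the example of Section \ref{sec:example}.

\begin{remark}\label{rem:invisible}
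One cannot replace $J_\Lambda$ by $\CH$ in Theorem \ref{thm:sharp}, nor by a distance to the column space of $L^*$. Take uniform sampling and inliers linked with probability $\rho/2$. Place one outlier uniformly at random, and draw its connection probabilities independently and uniformly from $\{0,\rho\}$. Its divergence $\CH$ from the inlier profile is at least of order $d/\log n$, and its profile is typically far from the constant vectors. Yet the observations are independent of its position, so it is found with probability at most $1/n$.
\end{remark}

\begin{remark}
The order $\ell n$ for the number of outliers in regime (B) is optimal. Let $9\ell n\le s\le n/40$ and $\Pi_{ij}=\nu$. Take two disjoint sets of $s$ nodes. Link the pairs between them with probability $2\rho$, and all other pairs with probability $\rho$. Either set can be $\cO$, with $k=1$ and $M=2$. In both cases $\|a_j\|_1=d$ and $\|b_j(v)\|_1\le d(1-s/n)$, so $J_\Lambda\ge2$ by \eqref{eq:Jlow}. Since the data have the same law, every procedure fails with probability at least $1/2$ in one of the two cases.
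\end{remark}

\subsection{Estimation of the connection probabilities}

\begin{prp}\label{prp:pilot}
Under Assumptions \ref{ass:sampling} and \ref{ass:spread}, with probability at least $1-C/n$,
\[
\max_{0\le j\le n}\|\hL_{W_j}-L^*\|_F^2\le\frac C\mu\Big(\frac\nu\mu\rho kn+\nu\rho^2sn\Big)
\qquad\text{and}\qquad
\|\hL_{\cI}-L^*\|_F^2\le\frac{C\nu}{\mu^2}\rho kn .
\]
In particular, the default pilots have accuracy \eqref{eq:eps}.
\end{prp}

The first bound is that of \cite[Corollary 1]{GKR}, without the term that grows with the connection probabilities of the outliers. The second shows that, whenever detection is exact, refitting on $[n]\setminus\widehat\cO$ removes the dependence on $s$ altogether.

\begin{prp}\label{prp:block}
Under Assumption \ref{ass:sampling}, in regime (B) and for large $n$, pilots of accuracy $\varepsilon=O(d^{-1/2}+s/n)$ can be computed in polynomial time. The implied constant depends on $k$, $M$ and $c$.
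\end{prp}

\section{Conclusion}

Exact detection of outliers does not require unusual degrees. It requires that the neighbourhoods an outlier may produce be distinguishable, as measures on the latent space, from those that $n$ inliers may produce. For bounded rank this gives a sharp threshold, which is reached in polynomial time with unknown sampling probabilities.

Some questions remain. Theorem \ref{thm:main} applies to growing rank, and to continuous latent spaces with $d\gg\log n$, but we do not claim that it is optimal there. As in \cite{GKR}, the links of the outliers are drawn independently, so adversaries who react to the realised graph are not covered. Finally, the procedure solves many convex programs, and we have not studied it numerically.

\appendix
\section{Proofs}\label{sec:proofs}

Section \ref{sec:tools} lists the standard results we use. The three theorems, Corollary \ref{cor:sbm} and the two propositions are then proved in turn. The auxiliary lemmas are proved in Section \ref{sec:aux}.

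We call a node $j$ \emph{light} if $d_j\le20d$, and \emph{heavy} otherwise. Inliers have $d_j\le d$ and are light. Recall that $\bar x$ is the vector of cell sums of $x$, and note that $t_s\le t_n\le4\tau$.

\subsection{Tools}\label{sec:tools}

\paragraph{Chernoff and Bernstein bounds \cite[Chapter 2]{BLM}.}
Let $X$ have independent Bernoulli coordinates and mean $a$. Let $w\in[0,1]^n$, $g\in[-1,1]^n$ and $t>0$. Each of the following fails with probability at most $e^{-t}$:
\begin{equation}\label{eq:chernoff}
\langle w,X\rangle\le\psi(\langle w,a\rangle,t),\qquad
\|X\|_1\ge\|a\|_1-\sqrt{2\|a\|_1t},\qquad
\langle g,X-a\rangle\le\sqrt{2\|a\|_1t}+t/3 .
\end{equation}
A sum of at most $K$ independent standard exponential variables exceeds $K+\sqrt{2Kt}+t$ with probability at most $e^{-t}$.

\paragraph{Operator norm \cite[Corollary 3.12 and Remark 3.13]{BvH}.}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by $1$. Suppose that $\max_i\sum_j\E X_{ij}^2\le\sigma^2$, with $\sigma^2\ge\log n$. Then
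\begin{equation}\label{eq:bvh}
\E\|X\|_{op}\le C\sigma,\qquad \Prob(\|X\|_{op}>C\sigma)\le1/n .
\end{equation}

\paragraph{Convex concentration \cite[Theorem 6.10]{BLM}.}
A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. We also use the usual symmetrisation and contraction inequalities \cite[Chapter 11]{BLM}.

\subsection{Proof of Theorem \ref{thm:main}}

We compare $T_j$ with the statistic that an oracle knowing $\cI$, $L^*$ and $\Pi$ would compute:
\[
T_j^*=\inf\big\{\|(Y_j)_{|\cI}-y\|_{L^*}:\ v\in\cK,\ y\in\cB(b_j(v),t_n)\big\}.
\]
The first lemma is deterministic.

\begin{lem}\label{lem:balls}
(i) Let $x\in\cB(a,t)$. For every real vector $g$,
\begin{equation}\label{eq:dual}
\langle g,x\rangle\le t+\sum_ia_i(e^{g_i}-1).
\end{equation}
Hence $\langle w,x\rangle\le\psi(\langle w,a\rangle,t)$ for every $w$ with entries in $[0,1]$, and $\|x-a\|_1\le\sqrt{2\|a\|_1t}+t/3$.

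(ii) If $y,y'\ge0$ are supported on $\cI$, then $\|y-y'\|_{L^*}\le\|\bar y-\bar y'\|_1+\omega\|y\|_1$.

(iii) Let $b,b'\ge0$ be supported on $\cI$, with $\|\bar b-\bar b'\|_1\le m$. For every $y\in\cB(b,t)$ there is $y'\in\cB(b',t)$ such that $\|y-y'\|_{L^*}\le2\psi(m,t)+\omega(2\|b\|_1+t)$.
\end{lem}

The next three hold under the assumptions of the theorem. Lemma \ref{lem:peel} uses only Assumptions \ref{ass:sampling} and \ref{ass:spread}.

\begin{lem}\label{lem:peel}
With probability at least $1-C/n$, every $W_j$, $0\le j\le n$, contains $\cI\setminus\{j\}$ and no heavy node, and
\begin{equation}\label{eq:deg}
d_j-2\sqrt{d_j\log n}\le\|(Y_j)_{|\cI}\|_1\le2d_j+2\log n\qquad\text{for all }j\in[n].
\end{equation}
\end{lem}

\begin{lem}\label{lem:count}
Let $j\in[n]$ and $m\ge1$. With probability at least $1-e^{-u}/m$, there is $x\in\cB(a_j,t_m)$ such that $\|(Y_j)_{|\cI}-x\|_{L^*}\le\omega\|(Y_j)_{|\cI}\|_1$.
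\end{lem}

\begin{lem}\label{lem:plug}
With probability at least $1-C/n$, $|T_j-T_j^*|\le C_2\eta_0$ for every light node $j$.
\end{lem}

Apply Lemma \ref{lem:count} with $m=n$ to each inlier and with $m=s$ to each outlier. The total failure probability is at most $2e^{-u}$. We work on these events and on those of Lemmas \ref{lem:peel} and \ref{lem:plug}. For a light node, \eqref{eq:deg} gives $\omega\|(Y_j)_{|\cI}\|_1\le42\,\omega d\le42\,\eta_0$. Take $C_1=C_2+42$.

\emph{Inliers.} If $j\in\cI$, then $a_j=b_j(L^*_j)$ and $L^*_j\in\cK$. So $T_j^*\le42\eta_0$ and $T_j\le\eta$. By Assumption \ref{ass:spread}, the number of light neighbours of $j$ has mean at most $(1+20\delta)d\le2d$. By \eqref{eq:chernoff} and \eqref{eq:psi}, outside an event of probability $n^{-2}$ this number is at most
\[
(1+20\delta)d+\sqrt{8d\log n}+\tfrac23\log n\le(1+20\delta)d+4\sqrt{d\log n}.
\]
Since $W_j$ contains only light nodes, $j\notin\widehat\cO$.

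\emph{Outliers.} If $j\in\cO$, then $W_j\supset\cI$. If $j$ is heavy, \eqref{eq:deg} gives it more than $10d$ neighbours in $W_j$. The degree threshold is at most $6d$, so $j$ is reported. If $j$ is light, it has more than $d_j-9\sqrt{d\log n}$ neighbours in $W_j$, so it is reported under (a). Under (b), the triangle inequality gives $T_j^*\ge G_j-42\eta_0$, and therefore $T_j\ge G_j-\eta>\eta$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

In both regimes $K=o(\log n)$ and $\delta+\varepsilon'+\omega=o(\ell)$. As $\ell d=\sqrt{d\log n}$ and $\rho\to0$, we get $\beta=o(\sqrt{d\log n})$. For every fixed $q>0$,
\[
\psi(\beta,\tau)\le(e^q\beta+\tau)/q\le(1/q+o(1))\sqrt{d\log n}.
\]
Hence $\eta=o(\sqrt{d\log n})$. Moreover $t_n=\log n+o(\log n)$ and $t_s=\log s+o(\log n)$. By Theorem \ref{thm:main}, it suffices to bound $G_j/\sqrt{d\log n}$ away from zero, uniformly over the outliers with $d_j<15d$.

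Fix such a $j$ and $v\in\cK$, and write $a=a_j$, $b=b_j(v)$. Then $\|a\|_1+\|b\|_1\le(15+M)d$. Choose a $\Lambda$-admissible $h$ and $t\in(0,1)$ with $\phi_h(t)\ge(1+\kappa/2)N(t)$.

We first move $t$ away from $1$. Since
\[
\phi_h(t)=\sum_ia_i\int_0^{h_i}e^{-(1-t)z}\,dz-\sum_ib_i\int_0^{h_i}e^{tz}\,dz,
\]
we have $|\phi_h'|\le e^\Lambda\sum_i(a_i+b_i)h_i^2\le B\log n$, where $B=(15+M)\Lambda^2e^\Lambda$. Pick a constant $\zeta\in(0,1)$ with $(1+\kappa/2-B\zeta)(1-\zeta)\ge1+\kappa/4$, and let $t'=(1-\zeta)t$. Using $N(t)\ge\log n$ and $N(t)\ge(1-\zeta)N(t')$, we find
\[
\phi_h(t')\ge(1+\kappa/2-B\zeta)N(t)\ge(1+\kappa/4)N(t').
\]

Now let $x\in\cB(a,t_s)$ and $y\in\cB(b,t_n)$. Apply \eqref{eq:dual} to $x$ with $g=-(1-t')h$, and to $y$ with $g=t'h$. This gives
\[
\langle h,x-y\rangle\ge\phi_h(t')-\Big(\frac{t_s}{1-t'}+\frac{t_n}{t'}\Big).
\]
Because $1-t'\ge\zeta$, the bracket equals $(1+o(1))N(t')$, uniformly in $j$ and $v$. So $\langle h,x-y\rangle\ge(\kappa/8)\log n$ for large $n$. By admissibility, $\langle h,x-y\rangle\le\Lambda\ell\|x-y\|_{L^*}$. Therefore $G_j\ge\frac{\kappa}{8\Lambda}\sqrt{d\log n}$. \qed

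\subsection{Proof of Theorem \ref{thm:lower}}

As in the converses of \cite{ABH,HWX}, we exchange two atypical nodes. It suffices to argue along subsequences on which $\log s/\log n$ converges. Shrinking $U$, we may assume that $|U|=o(n)$. Put $V=U\cup\cO$ and $\mathcal R=\cI\setminus U$.

\paragraph{Reduction to a likelihood ratio.}
Absorb the random relabelling into the procedure. We obtain a randomised procedure $\widetilde\cO$, applied to the original network, that has the same success probability and commutes in law with relabellings. For $j\in U$ and $o\in\cO$, let $\Prob_{jo}$ be the law of the data after $j$ and $o$ are exchanged, and let $Z_{jo}=d\Prob_{jo}/d\Prob$. Then
\[
\Prob_{jo}(\widetilde\cO=\cO)=\Prob\big(\widetilde\cO=(\cO\setminus\{o\})\cup\{j\}\big).
\]
The events on the right are disjoint, so $\E[\mathbf 1\{\widetilde\cO=\cO\}\sum_{j,o}Z_{jo}]\le1$. It is thus enough to show that $\max_{j,o}Z_{jo}\to\infty$ in probability.

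\paragraph{Choice of a tilt.}
Let $a=(\pi\odot\theta)_{|\mathcal R}$, $b=(\pi\odot v)_{|\mathcal R}$ and $h=\log(\theta/v)$. For $t\in[0,2]$, put $z_t=b\odot e^{th}$ and $m(t)=\langle h,z_t\rangle$.

The function $t\mapsto D_t((\pi\odot\theta)_{|\cI},(\pi\odot v)_{|\cI})$ vanishes at $0$ and $1$, and its second derivative is at least $-e^\Lambda\sum_{i\in\cI}\pi_iv_ih_i^2$. So $\CH\ge\kappa$ forces $\sum_{i\in\cI}\pi_iv_ih_i^2\ge2\kappa e^{-\Lambda}\log n$. Each term of this sum is $O(\log n/n)$, and $|U|=o(n)$. Hence, uniformly on $[0,2]$,
\begin{equation}\label{eq:tilt}
m'(t)\asymp\log n,\qquad \frac{d}{dt}D(z_t\|b)=t\,m'(t),\qquad \frac d{dt}D(z_t\|a)=(t-1)\,m'(t).
\end{equation}

Let $t'$ be the largest $t\in[0,1]$ with $D(z_t\|b)\le(1-\kappa)\log n$. We claim that
\begin{equation}\label{eq:tprime}
D(z_{t'}\|a)\le(1-\kappa)\log s .
\end{equation}
This is clear if $t'=1$. Otherwise $t'>0$ and $D(z_{t'}\|b)=(1-\kappa)\log n$. Removing coordinates decreases $D_t$, so
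\[
t'D(z_{t'}\|a)+(1-t')D(z_{t'}\|b)=D_{t'}(a,b)\le(1-\kappa)\big(t'\log s+(1-t')\log n\big),
\]
which gives \eqref{eq:tprime}. Let $t''=t'+\zeta$ for a small constant $\zeta>0$. By \eqref{eq:tilt}, $D(z_{t''}\|b)\le(1-\kappa/2)\log n$, and $m(t'')-m(t')\ge\zeta'\log n$ for a constant $\zeta'>0$.

\paragraph{Two atypical nodes.}
The variables $S_j=\sum_{i\in\mathcal R}h_iY_{ij}$, $j\in V$, are independent. Fix $j\in U$, and let $b'=(P_j)_{|\mathcal R}$, so that $b'_i=(1+o(\ell^2))b_i$. Let $Q$ be the product Bernoulli law with mean $z_t$. By $\log x\le x-1$, its Kullback--Leibler divergence from the law of $(Y_j)_{|\mathcal R}$ satisfies
\[
\mathrm{KL}\le D(z_t\|b')+\sum_i\frac{(z_{t,i}-b'_i)^2}{1-b_i'}=D(z_t\|b)+o(\ell^2d)+O(\ell^2d^2/n)=D(z_t\|b)+o(\log n).
\]
The last step uses $d/n\le\rho\to0$. Under $Q$, the variable $S_j$ has mean $m(t)$ and variance $O(\log n)$. So the event $E=\{|S_j-m(t)|\le(\log n)^{3/4}\}$ has $Q(E)\to1$. The data processing inequality gives
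\[
\Prob(E)\ge\exp\Big(-\frac{\mathrm{KL}+\log2}{Q(E)}\Big)\ge\exp\big(-D(z_t\|b)-o(\log n)\big).
\]
The same bound holds for an outlier, with $a$ in place of $b$.

Take $t=t''$. Since $|U|=n^{1-o(1)}$, we have $\max_{j\in U}S_j\ge m(t'')-o(\log n)$ with probability tending to one. If $\lim\log s/\log n>0$, then \eqref{eq:tprime} gives in the same way $\min_{o\in\cO}S_o\le m(t')+o(\log n)$. If $\log s=o(\log n)$, then \eqref{eq:tilt} and \eqref{eq:tprime} force $t'\to1$. In that case any one $S_o$ has mean $m(t')+o(\log n)$ and variance $O(\log n)$, and the same conclusion follows.

Let $j$ and $o$ attain this maximum and this minimum. With probability tending to one, $S_j-S_o\ge(\zeta'/2)\log n$.

\paragraph{The likelihood ratio.}
The exchange leaves $\Pi$ and $\Theta_{jo}$ unchanged. With $Y'=\Omega-Y$,
\[
\log Z_{jo}=\sum_{i\ne j,o}(Y_{ij}-Y_{io})\log\frac{\Theta_{io}}{\Theta_{ij}}+\sum_{i\ne j,o}(Y'_{ij}-Y'_{io})\log\frac{1-\Theta_{io}}{1-\Theta_{ij}} .
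\]
In the second sum the coefficients are $O(\rho\ell)$. For a fixed pair its mean is $O(\nu n\rho^2\ell^2)=O(\rho\log n)$. By \eqref{eq:chernoff} and a union bound, with probability tending to one its deviation from the mean is $O(\rho\ell\sqrt{\nu n\log n})=O(\sqrt\rho\log n)$ for all pairs.

In the first sum, replace the coefficients by $h_i$. With probability tending to one all nodes of $V$ have degree $O(d)$, so this costs $o(\ell^2d)=o(\log n)$. The terms with $i\in\mathcal R$ then give $S_j-S_o$. The terms with $i\in V$ involve links inside $V$, which are independent of the choice of $(j,o)$. Given that choice, their sum has mean and variance $O(|V|\ell^2d/n)=o(\log n)$.

Thus $\log Z_{jo}\ge(\zeta'/4)\log n$ with probability tending to one. \qed

\subsection{Proof of Corollary \ref{cor:sbm}}

(i) Let $j\in\cO$ have $d_j<15d$, and write $a=a_j$, $b=b_j(v)$. If $\|a-b\|_{L^*}\ge(16+M)\sqrt{d\log n}$, then $J_\Lambda(a,b)\ge2$ by \eqref{eq:Jlow}. Suppose the contrary. Any assignment of values in $[-c/2,c/2]$ to the $k$ profiles extends to an element of $\cF$. Hence $\|\bar a-\bar b\|_1\le(2/c)\|a-b\|_{L^*}=O(\ell d)$. All block sums are at least $cd$, so the block-constant vector $h=\log(\bar a/\bar b)$ has entries $O(\ell)$. It is therefore $\Lambda$-admissible for some $\Lambda=\Lambda(M,c)$, and it shows that $J_\Lambda(a,b)\ge\CH(\bar a,\bar b)$. Theorem \ref{thm:sharp} applies with $\kappa\wedge1$.

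(ii) Here $a$ and $b$ are block-constant, so $\CH(a,b)=\CH(\bar a,\bar b)\le1$. In particular $\frac12\|\sqrt{\bar a}-\sqrt{\bar b}\|_2^2=D_{1/2}(\bar a,\bar b)\le\log n$. As the block sums are at least $cd$, this gives $|\log(\theta_i/v_i)|=O(\ell)$ on $\cI$. On $\cO$, set both $\theta_i$ and $v_i$ equal to the value of $\theta$ on $U$. Theorem \ref{thm:lower} then applies. \qed

\subsection{Proof of Proposition \ref{prp:pilot}}

We follow the usual analysis of nuclear norm penalisation \cite{Klo,GKR}. Peeling is what limits the contribution of the outliers.

Let $\Sigma=(\Omega\odot(A-L^*))_{|\cI\times\cI}$. By \eqref{eq:bvh}, $\|\Sigma\|_{op}\le\lambda/2$ with probability at least $1-1/n$. Put
\[
R=C_3\big(\sqrt{kd}/\mu+\sqrt{\rho sd/\mu}\big),\qquad H=6\sqrt k\,\lambda R+40\rho sd .
\]
Let $\mathcal D$ be the set of symmetric $\Delta$ with $\|\Delta\|_\infty\le\rho$, $\|\Delta\|_F\le R$ and $\|\Delta\|_*\le H/\lambda$. Define
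\[
Z=\sup_{\Delta\in\mathcal D}\sum_{i,i'\in\cI}(\Pi_{ii'}-\Omega_{ii'})\Delta_{ii'}^2 .
\]
Let $\Gamma$ be $\Omega_{|\cI\times\cI}$ multiplied entry-wise by a symmetric matrix of independent random signs. The map $x\mapsto x^2$ is $2\rho$-Lipschitz on $[-\rho,\rho]$. Symmetrisation, contraction and \eqref{eq:bvh} give
\[
\E Z\le C\rho(H/\lambda)\,\E\|\Gamma\|_{op}\le C\rho\sqrt{\nu n}\,H/\lambda\le CH .
\]
Also, $Z$ is a convex $\sqrt2\rho R$-Lipschitz function of $(\Omega_{ii'})_{i<i'}$. So $Z\le CH+2\rho R\sqrt{\log n}\le CH$ with probability at least $1-1/n$. The constants $C$ do not depend on $C_3$.

On these two events, let $W$ be any set whose induced graph has degrees at most $10d$, and let $L^\circ=L^*_{|W\times W}$. We show that $\|\hL_W-L^\circ\|_F\le R$. Otherwise, let $\Delta$ be the positive multiple of $\hL_W-L^\circ$ with $\|\Delta\|_F=R$. By convexity, \eqref{eq:ls} is no larger at $L^\circ+\Delta$ than at $L^\circ$, so
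\[
\tfrac12\|\Omega\odot\Delta\|_F^2\le\langle\Omega\odot(A-L^\circ),\Delta\rangle+\lambda\big(\|L^\circ\|_*-\|L^\circ+\Delta\|_*\big).
\]
At most $20sd$ non-zero entries of $Y_{|W\times W}$ have an index in $\cO$. The scalar product is therefore at most $\frac\lambda2\|\Delta\|_*+20\rho sd$.

Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the compression of $\Delta$ to the orthogonal complement of the range of $L^\circ$. Then $\Delta'$ has rank at most $2k$, and
\[
\|L^\circ\|_*-\|L^\circ+\Delta\|_*\le\|\Delta'\|_*-\|\Delta''\|_*\le2\sqrt{2k}\,R-\|\Delta\|_* .
\]
Combining these bounds gives $\|\Omega\odot\Delta\|_F^2+\lambda\|\Delta\|_*\le H$. In particular $\Delta\in\mathcal D$, and
\[
\mu\sum_{i,i'\in\cI,\ i\ne i'}\Delta_{ii'}^2\le\|\Omega\odot\Delta\|_F^2+Z\le CH .
\]
There are at most $(2s+1)n$ other entries, and $\rho n\le d/\mu$. Hence
\[
R^2\le C\big(\sqrt{kd}\,R/\mu+\rho sd/\mu+d/\mu^2\big)\le(C/C_3)R^2,
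\]
which is false for $C_3$ large.

By Lemma \ref{lem:peel}, for $W=W_j$ the matrices $L^\circ$ and $L^*$ differ in at most one row and column. This adds at most $\sqrt{2n}\rho\le R$ to the error, and the first bound follows. For $W=\cI$ there are no outlier entries and no degree condition is needed. The same argument with $s$ replaced by $0$ gives the second bound. Finally, \eqref{eq:eps} follows from $\|X\|_1\le n\|X\|_F$ and $\nu/\mu\le M$. \qed

\subsection{Proof of Proposition \ref{prp:block}}

Fix $j$ and write $\hL=\hL_{W_j}$. Call $i\in W_j$ \emph{central} if at least $cn/2$ columns of $\hL$ lie within distance $c/8$ of $\hL_i$. Join two central nodes when their columns are within distance $c/2$, and take the connected components as classes. Add the other nodes of $W_j$ to the first class. On the product of two classes, let $\hL^{(j)}$ equal $\rho\wedge(\sum Y_{ii'}/\sum\Omega_{ii'})$, where the sums run over that product. Set all other entries, and any undefined ones, to zero.

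We work on the events used for Proposition \ref{prp:pilot}. By \eqref{eq:bvh} and \eqref{eq:chernoff}, we may also assume that $\|(\Omega-\Pi)_{|\cI\times\cI}\|_{op}\le C\sqrt{\nu n}$ and $\max_i\|\Omega_i\|_1\le4M\nu n$.

Let $e_i=\dist(\hL_i,L^*_i)$. By the Cauchy--Schwarz inequality,
\[
\sum_ie_i^2\le\|\hL-L^*\|_F^2/(\rho^2n)=O(n/d+s).
\]
Call $i$ \emph{good} if $i\in\cI\setminus\{j\}$ and $e_i\le c/16$. The number of other nodes is $B=O(n/d+s)=o(n)$. For large $n$, every good node is central. Every central column is within $c/8$ of a good column, hence within $3c/16$ of a true profile. Two central columns are thus within $3c/8$ if they are attached to the same profile, and at least $5c/8$ apart otherwise. So the classes agree with the blocks on the good nodes.

Consider two classes, and let $q$ be the value of $L^*$ on the corresponding blocks. The good pairs alone give
\[
\sum\Omega_{ii'}\ge\mu(c^2n^2/4-n)-Cn\sqrt{\nu n}\ge c^2\nu n^2/(8M).
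\]
In $|\sum(Y_{ii'}-q\Omega_{ii'})|$, the good pairs contribute at most $n\|\Sigma\|_{op}=O(n\sqrt d)$. The other pairs contribute at most $2B(10d+4Md)$. The estimate of $q$ therefore has error $O(\rho(d^{-1/2}+B/n))$. At most $2Bn$ entries have an index that is not good, so $\|\hL^{(j)}-L^*\|_1=O(\rho n^2(d^{-1/2}+s/n))$. \qed

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\subsubsection{Proof of Lemma \ref{lem:balls}}

(i) Sum the Fenchel inequalities $g_ix_i\le x_i\log(x_i/a_i)-x_i+a_ie^{g_i}$ to obtain \eqref{eq:dual}. For the second claim, take $g=qw$ and use $e^{qw_i}-1\le w_i(e^q-1)$. For the third, take $g=q\operatorname{sign}(x-a)$. This gives $q\|x-a\|_1\le t+\|a\|_1(e^q-1-q)$, and we conclude by \eqref{eq:psi}.

(ii) Fix $F\in\cF$ and a cell $S$. We can write $\sum_{i\in S}y_iF(L_i^*)=\bar y_Sf$ and $\sum_{i\in S}y'_iF(L^*_i)=\bar y'_Sf'$, where $f$ and $f'$ are weighted averages of $F$ over the profiles of $S$. Then $|f-f'|\le\omega$ and $|f'|\le1$. The difference of the two sums is at most $\omega\bar y_S+|\bar y_S-\bar y'_S|$. Now sum over the cells.

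(iii) By the log-sum inequality, $\bar y\in\cB(\bar b,t)$. Let $w=(\bar b-\bar b')_+/\bar b$ entry-wise, with $0/0=0$, and set
\[
z=(1-w)\odot\bar y+(\bar b'-\bar b)_+ .
\]
Note that $\bar b'=(1-w)\odot\bar b+(\bar b'-\bar b)_+$. Each term of $D$ is convex and homogeneous, hence subadditive. So $D(z\|\bar b')\le D(\bar y\|\bar b)\le t$. By (i),
\[
\|z-\bar y\|_1\le\langle w,\bar y\rangle+m\le2\psi(m,t).
\]
Define $y'$ by spreading the mass $z_S$ over each cell $S$ in proportion to $b'$. Then $\bar y'=z$ and $D(y'\|b')=D(z\|\bar b')$. We conclude by (ii), since $\|y\|_1\le2\|b\|_1+t$ by (i). \qed

\subsubsection{Proof of Lemma \ref{lem:peel}}

The bounds \eqref{eq:deg} follow from \eqref{eq:chernoff} with $t=2\log n$. In particular, each inlier has at most $4d$ inlier neighbours.

Let $m$ be either $20d$ or the value $d_o$ of a heavy outlier; there are at most $n$ such values. For an inlier, the number of neighbours among the outliers with $d_o\le m$ has mean at most $\delta m$. Apply \eqref{eq:chernoff} with $t=3\log n$. With probability at least $1-1/n$, this number is at most $m/10+3d$ for all inliers and all $m$.

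Consider a stage of any of the peelings at which no inlier has yet been deleted. Let $m$ be the maximum of $20d$ and of the values $d_o$ of the remaining outliers. Every inlier has current degree at most $7d+m/10<m/2$.

If $m=20d$, inliers have degree below $10d$, so none is deleted at this stage. If $m>20d$, a remaining outlier has current degree at least
\[
m-2\sqrt{md}-1\ge m\big(1-2/\sqrt{20}-1/20\big)>m/2>10d,
\]
where the term $-1$ accounts for the node left out. The peeling then continues and deletes an outlier. By induction no inlier is ever deleted, and the peeling cannot stop while a heavy node remains. \qed

\subsubsection{Proof of Lemma \ref{lem:count}}

The cell sums $X_S$ of $Y_j$ are independent, and their means $m_S$ form the vector $\bar a_j$. Chernoff's bound on each side of the mean gives $\Prob(D(X_S\|m_S)>z)\le2e^{-z}$. So $D(X_S\|m_S)$ is stochastically dominated by $\log2$ plus a standard exponential variable. Let $t=\log m+u$. With probability at least $1-e^{-t}$,
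\[
\sum_SD(X_S\|m_S)\le2K+\sqrt{2Kt}+t\le t_m .
\]
Define $x$ by spreading $X_S$ over each cell $S$ in proportion to $a_j$. Then $D(x\|a_j)=\sum_SD(X_S\|m_S)$, and $x$ has the same cell sums as $Y_j$. Lemma \ref{lem:balls}(ii) finishes the proof. \qed

\subsubsection{Proof of Lemma \ref{lem:plug}}

Fix a light node $j$, and write $W=W_j$ and $\hL=\hL^{(j)}$. Let $\mathcal E_j$ be the event that $W$ contains $\cI\setminus\{j\}$ and no heavy node, and that \eqref{eq:acc} holds for this $j$. All the $\mathcal E_j$ hold together with probability at least $1-C/n$. The event $\mathcal E_j$ is determined by the pairs that do not contain $j$. We condition on these pairs and assume $\mathcal E_j$. It suffices to prove the bound with conditional probability at least $1-3n^{-2}$.

\paragraph{Change of geometry.}
Let $e_i=\dist(\hL_i,L_i^*)\in[0,1]$, so that $\sum_ie_i\le\varepsilon n$. Set $w_i=e_i$ on $\cI$, $w_i=1$ on $W\cap\cO$, and $w_i=0$ elsewhere. Then $\|w\|_1\le2\varepsilon n$. Comparing the two suprema function by function, we get, for every $z$ supported on $W$,
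\begin{equation}\label{eq:geom}
\big|\,\|z\|_{\hL}-\|z_{|\cI}\|_{L^*}\big|\le\sum_iw_i|z_i| .
\end{equation}

Since $j$ is light, $P_{ij}\le20Md/n$ for $i\in\cI$. The light outliers contribute at most $20\delta d$ to the expected degree of $j$. Hence $\langle w,P_j\rangle\le20(M\varepsilon+\delta)d\le20\beta$. Also $\langle w,\Pi_j\rangle\le2M\nu\varepsilon n$. By \eqref{eq:chernoff}, outside an event of probability $2n^{-2}$,
\begin{equation}\label{eq:w}
\langle w,Y_j\rangle\le20\,\psi(\beta,\tau),\qquad \rho\langle w,\Omega_j\rangle\le4M\varepsilon d+2\rho\log n\le4\beta .
\end{equation}
Let $v\in[0,\rho]^n$ and $y\in\cB((\Omega_j\odot v)_{|W},t_n)$. Lemma \ref{lem:balls}(i) and \eqref{eq:w} give $\langle w,y\rangle\le4\psi(\beta,\tau)$. By \eqref{eq:geom}, for all such $v$ and $y$,
\begin{equation}\label{eq:swap}
\big|\,\|(Y_j)_{|W}-y\|_{\hL}-\|(Y_j-y)_{|\cI}\|_{L^*}\big|\le24\,\psi(\beta,\tau).
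\end{equation}

\paragraph{Fluctuations of the mask.}
Let $v$ be a column of $\hL$ or the constant vector $\rho\mathbf 1$. The $\ell_1$ norm of a vector of cell sums is a maximum over at most $2^K$ choices of signs. Apply the last bound of \eqref{eq:chernoff} with $t=4\tau$, and note that $(n+1)2^Ke^{-4\tau}\le n^{-2}$. Outside an event of probability $n^{-2}$, all these $v$ satisfy
\begin{equation}\label{eq:mask}
\big\|\overline{\Omega_j\odot v}-\overline{\Pi_j\odot v}\big\|_1\le\rho\big(\sqrt{8M\nu n\tau}+4\tau/3\big)\le3\beta .
\end{equation}
The first inequality, with $v=\rho\mathbf 1$, also gives $\rho\|(\Omega_j)_{|\cI}\|_1\le C(Md+\tau)$.

\paragraph{Matching the two sets of profiles.}
Say that $v\in\widehat\cK_j$ and $v'\in\cK$ are \emph{matched} if
\[
\big\|\overline{\Omega_j\odot v}-\overline{\Pi_j\odot v'}\big\|_1\le15\beta .
\]
We show that every element of either set is matched with an element of the other.

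For $\cK_{\rm box}$, the two families of cell sums are boxes with one corner at the origin. Their opposite corners are $\rho\bar\Omega_j$ and $\rho\bar\Pi_j$, so \eqref{eq:mask} suffices.

For $\cK_{\rm col}$, let $\xi=4\varepsilon/\alpha$. We first check that $\widehat\cK_j$ and $\cK$ are within Hausdorff distance $2r+3\xi$. If $\xi\ge1$, every column is selected and this is trivial. If $\xi<1$, call a node \emph{good} if it is an inlier with $e_i\le\xi$. There are at most $s+\alpha n/4<\alpha n/2$ other nodes, because $s\le\varepsilon n<\alpha n/4$.

By Assumption \ref{ass:twin}, each $v'\in\cK$ is then within $r$ of the profiles of more than $\alpha n/2$ good nodes. Their estimated columns are within $r+\xi$ of $v'$ and within $2r+2\xi$ of one another, so they belong to $\widehat\cK_j$. Conversely, each $v\in\widehat\cK_j$ is within $2r+2\xi$ of the estimated column of some good node, hence within $2r+3\xi$ of $\cK$.

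If $\dist(v,v')\le2r+3\xi$, then $\|\Pi_j\odot(v-v')\|_1\le M(2r+3\xi)d\le12\beta$. Together with \eqref{eq:mask}, this shows that $v$ and $v'$ are matched.

\paragraph{Conclusion.}
Take $(v,y)$ feasible for $T_j$, and $v'$ matched with $v$. Then $y_{|\cI}\in\cB((\Omega_j\odot v)_{|\cI},t_n)$. Lemma \ref{lem:balls}(iii) gives $y'\in\cB(b_j(v'),t_n)$ with $\|y_{|\cI}-y'\|_{L^*}\le C\eta_0$. By \eqref{eq:swap}, $T_j^*\le T_j+C\eta_0$.

Conversely, take $(v',y')$ feasible for $T_j^*$, and $v$ matched with $v'$. As $\|b_j(v')\|_1\le Md$, Lemma \ref{lem:balls}(iii) gives $y''\in\cB((\Omega_j\odot v)_{|\cI},t_n)$ with $\|y'-y''\|_{L^*}\le C\eta_0$. The vector $y=y''+(\Omega_j\odot v)_{|W\cap\cO}$ belongs to $\cB((\Omega_j\odot v)_{|W},t_n)$. By \eqref{eq:swap}, $T_j\le T_j^*+C\eta_0$. \qed

\end{document}
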